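\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\law}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\bZ}{\bm Z}
\newcommand{\bW}{\bm W}
\newcommand{\bM}{\bm M}
\newcommand{\bR}{\bm R}
\newcommand{\bV}{\bm V}
\newcommand{\bS}{\bm S}
\newcommand{\bY}{\bm Y}
\newcommand{\bz}{\bm z}
\newcommand{\br}{\bm r}
\newcommand{\dK}{\mathrm d_{\mathrm K}}
\newcommand{\dW}{\mathrm d_{\mathrm W}}
\newcommand{\dS}{\mathrm d_{[2]}}
\newcommand{\dTV}{\mathrm d_{\mathrm{TV}}}

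\title{Exact rates of convergence for the de Haan--LePage series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: max-stable random vectors; de Haan--LePage series; total variation; Kolmogorov distance; Wasserstein distance; coupon collector

\begin{abstract}
Costac\`eque and Decreusefond gave polynomial bounds on the distance between a max-stable random vector and the maximum of the first $n$ terms of its de Haan--LePage series. We find an asymptotic equivalent of this error in the Wasserstein, smooth Wasserstein, Kolmogorov and total variation distances, for every stability index $\alpha>0$ and every angular measure except that of complete dependence, for which the error is zero. The four distances have exponential rate $1-1/b$, where $b$ is the essential supremum of the coordinates of the spectral vector, but their subexponential factors may differ. The Kolmogorov and total variation equivalents take a simpler form under a mild tail condition. When the reference norm is an $\ell^p$-norm, we also compute the largest error over all angular measures, for each $n$ (with $n+1>1/\alpha$ for the Wasserstein distances). It is attained by independent coordinates, and in total variation it is the tail of the coupon collector's time.
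\end{abstract}

\noindent Math Subject Classification: 60G70, 60F05, 60E07

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Stable laws, for sums as well as for maxima, can be built from the points of a Poisson process. Keeping the $n$ largest points gives an approximation which is easy to simulate, and one would like to know how accurate it is. For sums this question has a long history; see for instance \cite{BGP,BJP}. For maxima, the representation is due to de Haan \cite{dH}. A max-stable vector of $\R^d$ with standard $\alpha$-Fr\'echet marginals and its $n$-th partial series are
\begin{equation}\label{series}
\bZ=\bigoplus_{i=1}^\infty\Big(\frac{\bW_i}{\Gamma_i}\Big)^{1/\alpha},\qquad
\bZ_n=\bigoplus_{i=1}^n\Big(\frac{\bW_i}{\Gamma_i}\Big)^{1/\alpha}.
\end{equation}
Here $\oplus$ is the coordinate-wise maximum and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $\R_+$. The $\bW_i$ are i.i.d.\ copies, independent of this process, of a bounded vector $\bW$ whose law is a rescaling of the angular measure.

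The distance between the laws of $\bZ_n$ and $\bZ$ was studied by Costac\`eque and Decreusefond \cite{CD} through Stein's method. For $\alpha>1$ they obtain the bounds $O(n^{-1})$ in Wasserstein distance and $O(n^{-1-1/\alpha})$ in smooth Wasserstein distance. When $\bZ$ has a bounded density, they deduce the bound $O((\log n/n)^{2/3})$ in Kolmogorov distance. The other application in \cite{CD}, the comparison of two max-stable laws, has since been developed by Hashorva \cite{Ha} and is not considered here.

The event $\{\bZ_n\ne\bZ\}$ is familiar in the simulation literature. Schlather \cite{Sc} observed that a bounded $\bW$ allows one to stop the series after a random number of terms. The mean of this number is studied in \cite{OSZ,DEO}, and the probability of error of threshold stopping rules in \cite{OS}. For a single coordinate, the same procedure is known as A$^*$ sampling with a global bound. Its running time is geometric, like that of rejection sampling \cite{MTM,Ma}, and the index of the maximal term is conditionally geometric \cite{LA}. Let $b$ be the essential supremum of $\max_jW^j$ and $\rho=1-1/b$. These results and a union bound already give $\Pb(\bZ_n\neq\bZ)\le d\rho^n$, an inequality for which we claim no novelty. They give no lower bound on the distance between the laws, which can be of smaller order than $\Pb(\bZ_n\ne\bZ)$.

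We prove two kinds of results. First, for $\ell^p$ reference norms, we find the best bounds that hold for all angular measures. They are $(1-1/d)^n$ in Kolmogorov distance, the probability that $n$ uniform draws miss one of $d$ coupons in total variation, and an explicit series in both Wasserstein distances, provided $n+1>1/\alpha$ (Theorem~\ref{th:uniform}). Second, for each $\alpha>0$ and each angular measure with $b>1$, we find an equivalent of all four distances (Theorems~\ref{th:W}, \ref{th:K} and~\ref{th:TV}). No density is needed.

To describe the equivalents, suppose that the coordinates of $\bW$ are distinct, that none is $\{0,b\}$-valued, and that the tail condition (T) of Section~2 holds. Then
\begin{gather*}
\dW(\bZ_n,\bZ)=\dS(\bZ_n,\bZ)\sim\frac1\alpha\Big(\frac bn\Big)^{1+1/\alpha}\sum_j\theta_{n,j},\qquad
\dK(\bZ_n,\bZ)\sim\frac b{\sqrt{2\pi n}}\max_j\theta_{n,j},\\
\dTV(\bZ_n,\bZ)\asymp\sum_j\theta_{n,j}\Big(\frac1{\sqrt n}+\kappa_j\Big(\frac n{b-1}\Big)\Big).
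\end{gather*}
Here $j$ runs over the coordinates with essential supremum $b$, and $\theta_{n,j}=\rho^{n+o(n)}$ is an explicit one-dimensional integral. The function $\kappa_j$ measures the influence on the other coordinates of the Poisson point which realizes $Z^j$. Thus the Wasserstein and Kolmogorov rates depend only on the marginals of $\bW$, while the total variation rate also involves the dependence structure. To our knowledge, neither the optimal bounds nor the equivalents were known. The proofs do not use Stein's method or the results of \cite{CD}.

Section~2 fixes the notation. Section~3 describes the effect of adding one term to the series, first on one coordinate and then on the others. Section~4 contains the main theorems and some examples.

\section{Notations and preliminaries}

Operations and inequalities on vectors are coordinate-wise, and $\bm x^{-j}$ is $\bm x$ without its $j$-th coordinate. For probability measures, $P\oplus Q$ is the law of the maximum of independent vectors with laws $P$ and $Q$. For a signed measure $\sigma$, we denote by $\|\sigma\|$ the total mass of $|\sigma|$. We write $u_n\sim v_n$ if $u_n/v_n\to1$, and $u_n\asymp v_n$ if this ratio is eventually bounded above and below by positive constants. Constants $c,C>0$ may depend on $d$, $\alpha$ and the law of $\bW$.

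As in \cite{CD}, fix a reference norm whose positive unit sphere lies in $[0,1]^d$. An angular measure is a finite measure $\nu$ on this sphere with $\int u^j\dif\nu(\bm u)=1$ for all $j$ (see \cite[Proposition 5.11]{Re}). Let $\bar\nu$ be its mass, and let $\bW$ be $\bar\nu$ times a vector of law $\nu/\bar\nu$. The ordered radii of \cite{CD} are $(\bar\nu/\Gamma_i)^{1/\alpha}$, so \eqref{series} is exactly the series studied there. Our proofs use only that
\[
\bW\text{ is non-negative and bounded, and }\E[W^j]=1\text{ for all }j.
\]
In particular $\Pb(\bZ\le\bz)=\exp(-\E[\max_jW^j(z^j)^{-\alpha}])$. Set
\[
b_j=\operatorname{ess\,sup}W^j,\qquad b=\max_jb_j,\qquad\rho=1-\frac1b.
\]
For an $\ell^p$ reference norm, $b\le\bar\nu\le\int\sum_ju^j\dif\nu=d$. If $b=1$, then $\bW=(1,\dots,1)$ and $\bZ_1=\bZ$; this is complete dependence. \emph{We assume throughout that $b>1$.} A sequence is called \emph{negligible} if it is $O(\rho_1^n)$ for some $\rho_1<\rho$.

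The total variation distance is $\dTV(\bm X,\bY)=\frac12\|\law(\bm X)-\law(\bY)\|$, and $\dK$ is the uniform distance between distribution functions. The Wasserstein distance $\dW$ is the supremum of $|\E h(\bm X)-\E h(\bY)|$ over bounded functions $h$ on $\R_+^d$ which are $1$-Lipschitz for the $\ell^1$-norm. For $\dS$, the $\partial_jh$ must be $1$-Lipschitz too. Bounded test functions allow us to treat $\alpha\le1$. For $\alpha>1$, the proof of Lemma~\ref{lem:W} shows that admitting unbounded ones, as in \cite{CD}, does not change $\dW(\bZ_n,\bZ)$ or $\dS(\bZ_n,\bZ)$.

For $w>0$ put
\[
\bar F_j(w)=\Pb(W^j>w),\qquad G_j(w)=\E\Big[\Big(1-\frac{W^j}w\Big)_+\Big],\qquad a_j(w)=\E\big[W^j\ind_{\{W^j<w\}}\big],
\]
and $G_j(0)=\Pb(W^j=0)$. If $U$ is uniform on $(0,1)$ and independent of $\bW$, then $G_j$ is the distribution function of $W^j/U$. It has density $a_j(w)/w^2$ on $(0,\infty)$, and $G_j(w)=1-1/w$ for $w\ge b_j$. We split the coordinates with $b_j=b$ into
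\[
J_0=\{j:\ W^j\in\{0,b\}\text{ a.s.}\},\qquad J_1=\{j:\ b_j=b,\ a_j(b)>0\}.
\]
For $j\in J_1$ we set
\begin{equation}\label{theta}
\eps_{n,j}=\E\big[G_j(W^j)^n\big],\qquad\theta_{n,j}=\frac{b-1}{a_j(b)}\,\eps_{n,j}.
\end{equation}
Two conditions will be invoked where needed.
\begin{itemize}
\item[(D)] $d\ge2$ and no two coordinates of $\bW$ are a.s.\ equal.
\item[(T)] For every $j\in J_1$, $\ \delta\log\bar F_j(b-\delta)\to0$ as $\delta\downarrow0$.
\end{itemize}
Condition (D) is only a normalization. Deleting a repeated coordinate changes neither $\dK$ nor $\dTV$, and an angular measure with $b>1$ has at least two distinct coordinates. Condition (T) excludes only tails as thin as $e^{-c/\delta}$, and serves only to simplify the general equivalents.

Finally, $g_k(x)=x^ke^{-x}/k!$ is the density of $\Gamma_{k+1}$, and $\gamma_{k,w}(t)=wg_k(tw)$ is that of $\Gamma_{k+1}/w$. We identify a density with the measure it defines.

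\section{The partial series and its increments}

We start by separating the scale of $\bZ_k$ from its shape. Set
\[
\bM_k=\Gamma_{k+1}\bZ_k^\alpha,\qquad\psi_{n,j}(t)=\Pb\big(Z_n^j\le t^{-1/\alpha}<Z^j\big),\quad t>0.
\]

\begin{lemma}\label{lem:basic}
Let $k,n\ge1$.
\begin{enumerate}
\item $\bM_k$, $\bW_{k+1}$ and $\Gamma_{k+1}$ are independent. The vector $\bM_k$ has the law of $\bigoplus_{i\le k}\bW_i/U_i$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and independent of the $\bW_i$. In particular $\Pb(M_k^j\le w)=G_j(w)^k$.
\item $\Gamma_{k+1}\bZ_{k+1}^\alpha=\bM_k\oplus\bW_{k+1}$. If $Z_k^j\neq Z^j$, then $M_k^j<\Gamma_{k+1}(Z^j)^\alpha\le b$.
\item Let $\mathcal B_k$ be the event that at least two coordinates of $\bM_k$ are at most $b$. Under \textup{(D)}, $\Pb(\mathcal B_k)$ is negligible.
\item We have
\begin{equation}\label{psi}
\psi_{n,j}(t)=\sum_{k\ge n}\int_0^b\bar F_j(w)\,G_j(w)^k\,t\,g_k(tw)\dif w.
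\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. The vector $(\Gamma_i/\Gamma_{k+1})_{i\le k}$ is an ordered uniform sample, independent of $\Gamma_{k+1}$. The ordering can be dropped because the $\bW_i$ are i.i.d.

2. This follows from \eqref{series}, since $W_i^j/\Gamma_i\le b/\Gamma_{k+1}$ for $i>k$.

3. For $j\ne l$ we have $\Pb(M_k^j\le b,M_k^l\le b)=(1-\E[W^j\oplus W^l]/b)^k$, and (D) gives $\E[W^j\oplus W^l]>1$.

4. The event defining $\psi_{n,j}(t)$ is the disjoint union over $k\ge n$ of the events $\{M_k^j\le\Gamma_{k+1}/t<W_{k+1}^j\}$. Condition on $\Gamma_{k+1}/t=w$.
\end{proof}

The Wasserstein distances can be computed at once. For $k+1>1/\alpha$, let $c_k=\E[\Gamma_{k+1}^{-1/\alpha}]=\Gamma(k+1-1/\alpha)/k!$. This sequence decreases, and $c_k\sim k^{-1/\alpha}$.

\begin{lemma}\label{lem:W}
If $n\geq1$ and $n+1>1/\alpha$, then
\begin{equation}\label{Wexact}
\dW(\bZ_n,\bZ)=\dS(\bZ_n,\bZ)=\sum_{j=1}^d\E[Z^j-Z_n^j]
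=\sum_{j=1}^d\sum_{k\ge n}\frac{c_k}\alpha\int_0^bw^{1/\alpha-1}\bar F_j(w)G_j(w)^k\dif w.
\end{equation}
\end{lemma}

\begin{proof}
Since $\bZ_n\le\bZ$, we have $\dS\le\dW\le\sum_j\E[Z^j-Z^j_n]$. For $K\ge1$, the function $h_K(\bm x)=\sum_jK(1-e^{-x^j/K})$ is admissible for $\dS$. As $K\to\infty$, $h_K(\bZ)-h_K(\bZ_n)$ increases to $\sum_j(Z^j-Z_n^j)$, which proves the first two equalities. For the last one, insert \eqref{psi} in $\E[Z^j-Z_n^j]=\alpha^{-1}\int_0^\infty\psi_{n,j}(t)t^{-1-1/\alpha}\dif t$.
\end{proof}

\subsection{The case of one coordinate}\label{sec:one}

Fix $j\in J_1$, drop it from the notation, and write $X=W^j$. The variable $G(X)$ has essential supremum $\rho$, and its moments are log-convex. Hence
\begin{equation}\label{eps}
\eps_n^{1/n}\to\rho,\qquad\eps_{n+1}/\eps_n\uparrow\rho.
\end{equation}
In particular, a negligible sequence is $o(n^{-p}\eps_n)$ for every $p$. As $w\uparrow b$ we have $a(w)\to a(b)>0$, so $G$ is strictly increasing near $b$. For large $n$ we can therefore define $w_n<b$ and a window $\mathcal D_n$ by
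\[
G(w_n)^n=n^{-5}\eps_n,\qquad\mathcal D_n=\{k\in\mathbf N:\ n\le k\le n+n^{1/4}\}\times[w_n,b],
\]
and $w_n\to b$. Since $\bar F(w)G(w)^k\le\eps_k$, the pairs $(k,w)$ outside the window are controlled by
\begin{equation}\label{outside}
\sum_{k\ge n}k\,G(w_n)^k+\sum_{k>n+n^{1/4}}k\,\eps_k=O(n^{-4}\eps_n),
\end{equation}
which follows from $G(w_n)\le\rho$ and $\eps_{k+1}\le\rho\eps_k$.

Let $\mathcal T_w=\{t:\ |tw-n|\le n^{2/3}\}$. Because $b>1$, this set lies in $(0,n)$ for $n$ large and $w\in[w_n,b]$. Chernoff's bound and the identity $\gamma_{k+1,w}'=w(\gamma_{k,w}-\gamma_{k+1,w})$ give, uniformly on $\mathcal D_n$,
\begin{equation}\label{chernoff}
\int_{\R_+\setminus\mathcal T_w}\big(\gamma_{k,w}+\gamma_{k+1,w}+|\gamma_{k+1,w}'|\big)\dif t=O(n^{-3}).
\end{equation}
Let $\lambda_n$ be the measure on $\mathcal D_n$ with density $(k+1)w^{-2}\bar F(w)G(w)^k$ with respect to counting measure times Lebesgue measure. The part of \eqref{psi} which comes from the window is
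\[
\tilde\psi_n(t)=\int_{\mathcal D_n}\gamma_{k+1,w}(t)\dif\lambda_n(k,w),
\]
which we extend by $0$ to $t\le0$.

\begin{lemma}\label{lem:one}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item $\lambda_n(\mathcal D_n)\sim\theta_n$.
\item $\sup_t|\psi_n-\tilde\psi_n|+\int_0^n\big(|\psi_n-\tilde\psi_n|+|\psi_n'-\tilde\psi_n'|\big)\dif t=O(n^{-3}\eps_n)$.
\item $\eps_n/n=o(\sup_{t<n}\psi_n(t))$, and so $\eps_n/n=o(\int_0^n|\psi_n'|\dif t)$.
\item Assume \textup{(T)}. Then $\sqrt n\,(b-w_n)\to0$. Moreover, if $\varphi$ is the standard normal density and
\[
\chi_n(y)=\frac{\sqrt n}{b\,\theta_n}\,\tilde\psi_n\Big(\frac{n+y\sqrt n}b\Big),
\]
then $\chi_n\to\varphi$ and $\chi_n'\to\varphi'$ in $L^1(\R)$. In particular $\chi_n\to\varphi$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Uniformly in $k$, the $k$-th slice of $\mathcal D_n$ has mass
\[
\int_{w_n}^b\bar F(w)\frac{(G^{k+1})'(w)}{a(w)}\dif w=\frac{1+o(1)}{a(b)}\,\E\big[(G(X)^{k+1}-G(w_n)^{k+1})_+\big].
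\]
By \eqref{eps} and dominated convergence, $\sum_{k\ge n}\eps_{k+1}\sim\eps_n\rho/(1-\rho)=(b-1)\eps_n$. We conclude with \eqref{outside}.

2. We have $\int_0^btg_k(tw)\dif w\le1$ and $|\partial_t(tg_k(tw))|=g_k(tw)|k+1-tw|\le k+1+tb$. The second bound justifies differentiating \eqref{psi} term by term, and it is at most $Ck$ when $t\le n\le k$. Now apply \eqref{outside}.

3. By point 1 and \eqref{chernoff}, $\tilde\psi_n$ has integral $(1+o(1))\theta_n$ over $\bigcup_{w\in[w_n,b]}\mathcal T_w$. This is a subinterval of $(0,n)$ of length $o(n)$. It remains to note that $\psi_n\ge\tilde\psi_n$ and $\psi_n(0+)=0$.

4. Near $b$, the derivative of $\log G$ lies between two positive constants. So for each $\eta>0$ and $n$ large,
\[
\eps_n\ge\bar F(b-\eta/\sqrt n)\,\rho^ne^{-C\eta\sqrt n},\qquad c\,n(b-w_n)\le\log(n^5\rho^n/\eps_n).
\]
The first inequality and (T) give $\log(\rho^n/\eps_n)=o(\sqrt n)$. The second then gives $\sqrt n(b-w_n)\to0$.

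Up to a factor $1+o(1)$, $\chi_n$ is a mixture of the densities of $(b\Gamma_{k+2}/w-n)/\sqrt n$, with $(k,w)\in\mathcal D_n$. Along any sequence of such pairs, Stirling's formula shows that these densities and their derivatives converge pointwise to $\varphi$ and $\varphi'$, and that their maxima converge to $\varphi(0)$. By unimodality, the $L^1$-norm of the derivative is twice the maximum. Scheff\'e's lemma therefore gives convergence in $L^1$ of both the densities and their derivatives. As the sequence was arbitrary, this convergence is uniform on $\mathcal D_n$, and it passes to mixtures.
\end{proof}

\subsection{The case of the remaining coordinates}\label{sec:others}

Assume (D) and keep $j\in J_1$ fixed. The index $l$ runs over the coordinates other than $j$. For $\br\in(0,\infty)^{d-1}$ and $y>0$, set
\[
L(\br)=\E\Big[\Big(\max_{l}\frac{W^l}{r^l}-X\Big)_+\Big],\qquad L_l(y)=\E\Big[\Big(\frac{W^l}y-X\Big)_+\Big].
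\]
For $s>0$, let $Q_s$ be the law of $s(\bZ^{-j})^\alpha$ given $(Z^j)^\alpha\le1/s$. Its distribution function is $e^{-sL}$, so $Q_{s+h}=Q_s\oplus Q_h$. Let $\bV$ have the law $H$ defined by
\[
\E f(\bV)=\E\big[Xf(\bW^{-j}/X)\ind_{\{X>0\}}\big].
\]
This is the law of the normalized extremal function at $j$ of \cite{DE,DEO}. Finally, put
\begin{equation}\label{Delta}
\Delta_s=Q_s\oplus H-Q_s,\qquad\kappa(s)=\tfrac12\|\Delta_s\|.
\end{equation}
We write $Q_{j,s}$, $\Delta_{j,s}$ and $\kappa_j$ when $j$ varies. Since $\Delta_s$ has total mass zero, $\|x\Delta_s+yQ_s\|$ is at least $|y|$. It is also at least $|x|\|\Delta_s\|-|y|$. Hence
\begin{equation}\label{compare}
\tfrac13\big(2|x|\kappa(s)+|y|\big)\le\|x\Delta_s+yQ_s\|\le2|x|\kappa(s)+|y|,\qquad x,y\in\R.
\end{equation}

\begin{lemma}\label{lem:Q}
Let $s,h>0$, and let $\bR$ have law $Q_s$ and be independent of $\bV$. Each $\mathcal E_l=sL_l(R^l)$ is standard exponential, and
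\begin{gather}
\sup_{l,\,y>0}\Pb(V^l>y)\,e^{-sL_l(y)}\le\kappa(s)\le\sum_l\Pb(V^l>R^l),\label{kappa}\\
\|Q_{s+h}-Q_s\|\le C\,\frac hs,\qquad\|\Delta_{s+h}-\Delta_s\|\le C\,\frac hs\,\kappa(s)^{3/4}.\label{Qlip}
\end{gather}
Consequently, if $s\asymp n$ and $s'=s+O(n^{2/3})$, then for $n$ large
\begin{equation}\label{Dlip}
\|\Delta_{s'}-\Delta_s\|\le Cn^{-1/12}\big(\kappa(s)+n^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
The variable $R^l$ has the continuous distribution function $e^{-sL_l}$, so $e^{-\mathcal E_l}$ is uniform. Evaluating $\Delta_s$ on $\{r^l\le y\}$ gives the lower bound in \eqref{kappa}. The coupling $(\bR,\bR\oplus\bV)$ gives the upper bound.

Let $\bR'$ have law $Q_h$ and be independent of $(\bR,\bV)$. From $1-e^{-x}\le x$ and the lower bound in \eqref{kappa},
\[
\Pb(\bR'\nleq\bR\mid\bR)\le\frac hs\sum_l\mathcal E_l,\qquad
\Pb(\bV\nleq\bR\mid\bR)\le\sum_l\min\big(1,\kappa(s)e^{\mathcal E_l}\big)\le\kappa(s)^{3/4}\sum_le^{3\mathcal E_l/4}.
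\]
The first bound of \eqref{Qlip} follows. Next,
\[
\Delta_{s+h}-\Delta_s=\E\big[\delta_{\bR\oplus\bR'\oplus\bV}-\delta_{\bR\oplus\bR'}-\delta_{\bR\oplus\bV}+\delta_{\bR}\big].
\]
The bracket vanishes unless both $\bR'\nleq\bR$ and $\bV\nleq\bR$, and these events are independent given $\bR$. By H\"older's inequality with exponents $6$ and $6/5$, $\E[\mathcal E_{l'}e^{3\mathcal E_l/4}]\le C$. This proves the second bound.

Since $n^{-1/3}\kappa^{3/4}\le n^{-1/12}(\kappa+n^{-1})$, we obtain \eqref{Dlip} with $\kappa(\min(s,s'))$ in place of $\kappa(s)$. If $s'<s$, use $\kappa(s')\le\kappa(s)+\|\Delta_{s'}-\Delta_s\|$ and absorb the last term in the left-hand side.
\end{proof}

We now relate these measures to the partial series. For $w$ with $a(w)>0$, set $m(w)=wG(w)=\E[(w-X)_+]$ and
\[
A_{k,w}=\law\big(\bM_k^{-j}/w\mid M_k^j\le w\big),\qquad\int f\dif H_w=\frac{\E[Xf(\bW^{-j}/X)\ind_{\{0<X<w\}}]}{a(w)}.
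\]
Given $\bW$ with $X>0$, the variable $X/U$ has density $Xw^{-2}\ind_{\{X<w\}}$. So $H_w$ is the law of $\bW^{-j}/X$ given $X/U=w$. In the representation of Lemma~\ref{lem:basic}, given $M_k^j=w$, one of the $k$ terms has $j$-th coordinate $w$ and the others are conditioned to have it below $w$. Therefore
\begin{equation}\label{cond}
\law\big(\bM_k^{-j}/w\mid M_k^j=w\big)=A_{k-1,w}\oplus H_w.
\end{equation}

\begin{lemma}\label{lem:poisson}
There is $w_*<b$ such that, for all $w\in[w_*,b]$ and $k\ge2$, with $s=k/m(w)$,
\[
\|A_{k,w}-Q_s\|\le\frac Ck,\qquad\Big\|A_{k-1,w}\oplus H_w-Q_s-\frac{\Delta_s}{a(w)}\Big\|\le\frac Ck.
\]
\end{lemma}

\begin{proof}
By (D), $L_l(1)>0$ for all $l$. Choose $\eta>1$ with $L_l(\eta)>0$ for all $l$, and then $w_*\in[b/\eta,b)$ with $a(w_*)>0$. Write $\bm\eta=(\eta,\dots,\eta)$. Since $s\ge k/b$, the number $q=\sum_le^{-sL_l(\eta)}$ is at most $C/k$.

Let $\bS_i$ be the maximum of $i$ independent vectors of law $A_{1,w}$, with $\bS_0=\bm0$. Then $\bS_k$ has law $A_{k,w}$. Fix a measurable $f$ with $|f|\le1$ and put $u_i=\E f(\bS_i)$. Let $\bY$ have law $A_{1,w}$ and be independent of $\bS_i$, and set $p_l=\Pb(Y^l>S_i^l\mid\bS_i)$. Exchangeability gives $\E p_l\le1/(i+1)$ and $\E p_l^2\le1/\binom{i+2}2$. As in the previous proof, a second difference vanishes unless both added vectors exceed $\bS_i$ in some coordinate. Thus
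\[
|u_{i+1}-u_i|\le\frac{2d}{i+1},\qquad|u_{i+2}-2u_{i+1}+u_i|\le4\,\E\Big[\Big(\sum_lp_l\Big)^2\Big]\le\frac{8d^2}{(i+1)^2}.
\]
It follows that
\[
|u_i-u_k-(i-k)(u_{k+1}-u_k)|\le C(i-k)^2/k^2,\qquad i\ge0.
\]
Indeed, for $i\ge k/2$ we sum second differences, and for $i<k/2$ the left-hand side is at most $2+2d$. Replace $i$ by an independent Poisson variable $\Pi$ of mean $k$ and take expectations. This gives $\|A_{k,w}-\law(\bS_\Pi)\|\le C/k$.

If $\br\ge\bm\eta$, then $\max_lW^l/r^l\le w$, and so
\[
A_{1,w}([\bm0,\br])=\frac{\E[(w-\max(X,\max_lW^l/r^l))_+]}{m(w)}=1-\frac{L(\br)}{m(w)}.
\]
Hence $\Pb(\bS_\Pi\le\br)=e^{-sL(\br)}$ for $\br\ge\bm\eta$. In other words, $\bS_\Pi\oplus\bm\eta$ has the law of $\bR\oplus\bm\eta$, where $\bR$ has law $Q_s$. Taking the maximum with $\bm\eta$ alters either vector with probability at most $q$. This proves the first inequality.

The bound on $u_k-u_{k-1}$ now gives $\|A_{k-1,w}\oplus H_w-Q_s\oplus H_w\|\le C/k$. The positive measure $H-a(w)H_w$ comes from $\{X\ge w\}$, so it is carried by $[\bm0,\bm\eta]$. Therefore $\|\Delta_s-a(w)(Q_s\oplus H_w-Q_s)\|\le2q$, and the second inequality follows.
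\end{proof}

\section{Applications to the rate of convergence}

\subsection{Optimal bounds for a fixed number of terms}

Let $T_d$ be the number of uniform draws needed to collect $d$ coupons, so that
\[
\Pb(T_d>n)=\sum_{i=1}^d(-1)^{i+1}\binom di\Big(1-\frac id\Big)^n.
\]

\begin{theorem}\label{th:uniform}
Let $\alpha>0$ and $n\ge1$. In the statements about $\dW=\dS$, assume $n+1>1/\alpha$.
\begin{enumerate}
\item We have
\[
\dK(\bZ_n,\bZ)\le\rho^n,\qquad\dTV(\bZ_n,\bZ)\le d\rho^n,\qquad\dW(\bZ_n,\bZ)\le d\,b^{1/\alpha}c_n\,\rho^n.
\]
\item Suppose $b\le d$, as is the case for every angular measure when the reference norm is an $\ell^p$-norm. Then
\begin{gather*}
\dK(\bZ_n,\bZ)\le\Big(1-\frac1d\Big)^n,\qquad\dTV(\bZ_n,\bZ)\le\Pb(T_d>n),\\
\dW(\bZ_n,\bZ)\le d^{1/\alpha}\sum_{k\ge n}c_k\Big(1-\frac1d\Big)^k.
\end{gather*}
All three are equalities when $\nu$ is the sum of the Dirac masses at the basis vectors, that is, when $\bZ$ has independent coordinates.
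\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Kolmogorov distance.} Fix $\bz$ and let $z^j$ be its smallest coordinate. The two distribution functions differ at $\bz$ by $\Pb(\bZ_n\le\bz,\bZ\nleq\bz)$. On this event, $Z_n^l\le z^l<Z^l$ for some $l$, and Lemma~\ref{lem:basic} gives
\begin{equation}\label{argmin}
\max(M_n^j,M_n^l)\le\Gamma_{n+1}(z^l)^\alpha<b.
\end{equation}
So $\dK\le G_j(b)^n=\rho^n$. If $i\in J_0$, then $\Pb(Z_n^i=0)=\rho^n$ while $Z^i>0$ a.s. Hence $\dK=\rho^n$ whenever $J_0\neq\emptyset$. This covers the independent case, where $b=d$.

\emph{Wasserstein distances.} By Lemma~\ref{lem:basic},
\[
\E[Z^j-Z_n^j]=\int_0^\infty\Big(\E\big[G_j(z^\alpha\Gamma_{n+1})^n\big]-e^{-z^{-\alpha}}\Big)\dif z.
\]
Let $B\ge b$. Since $x\mapsto(1-x/w)_+$ is convex, $G_j$ can only increase if $W^j$ is replaced by the $\{0,B\}$-valued variable of mean $1$. For that variable, the $j$-th term of \eqref{Wexact} equals $B^{1/\alpha-1}\sum_{k\ge n}c_k(1-1/B)^k$. Take $B=b$ and use $c_k\le c_n$ for point~1. Take $B=d$ for point~2 and its equality case.

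\emph{Total variation.} If $\bZ_n\ne\bZ$, then $M_n^j<b$ for some $j$, which gives point~1. Suppose $b\le d$. By Lemma~\ref{lem:basic}, $\dTV$ is at most the probability that the i.i.d.\ sets $\Sigma_i=\{j:\ W_i^j\ge dU_i\}$, $i\le n$, fail to cover $\{1,\dots,d\}$. Each $j$ belongs to $\Sigma_1$ with probability $1/d$. We show that, among random sets with this property, a uniform singleton minimizes the probability of covering.

Let $A$ be a set of largest cardinality with $p=\Pb(\Sigma_1=A)>0$, and suppose $|A|\ge2$. Since $\E|\Sigma_1|=1$, we have $\Pb(\Sigma_1=\emptyset)=\E(|\Sigma_1|-1)_+\ge p$. Split $A$ into non-empty parts $A_1,A_2$. Remove mass $p$ from each of $A$ and $\emptyset$, and add mass $p$ to each of $A_1$ and $A_2$. The inclusion probabilities do not change.

We couple the two laws as follows. Each draw is declared special with probability $2p$. A special draw is uniform on $\{A,\emptyset\}$ for the old law and on $\{A_1,A_2\}$ for the new one; the other draws are common to both. Condition on the number $i$ of special draws and on the set $D$ left uncovered by the others. The two covering probabilities are equal unless $i\ge1$, $D\subset A$ and $D$ meets both $A_1$ and $A_2$. In that case the old one is $1-2^{-i}$ and the new one is $1-2^{1-i}$. So the modification does not increase the covering probability.

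After finitely many modifications we have $|\Sigma_1|\le1$, and $\Sigma_1$ is then a uniform singleton. This proves $\dTV\le\Pb(T_d>n)$. In the independent case, $\bZ_n$ has a zero coordinate with probability $\Pb(T_d>n)$ and $\bZ$ has none, so equality holds.
\end{proof}

\subsection{Exact rates in the Wasserstein and Kolmogorov distances}

\begin{theorem}\label{th:W}
For every $\alpha>0$, with $\theta_{n,j}$ as in \eqref{theta},
\[
\dW(\bZ_n,\bZ)=\dS(\bZ_n,\bZ)\sim\Big(\frac bn\Big)^{1/\alpha}\Big(|J_0|\,\rho^n+\frac b{\alpha n}\sum_{j\in J_1}\theta_{n,j}\Big).
\]
\end{theorem}

\begin{proof}
Consider the $j$-th term of \eqref{Wexact}. If $b_j<b$, it is negligible, because $\bar F_jG_j^k\le(1-1/b_j)^k$. If $j\in J_0$, it equals $b^{1/\alpha-1}\sum_{k\ge n}c_k\rho^k\sim(b/n)^{1/\alpha}\rho^n$. If $j\in J_1$, the pairs outside $\mathcal D_n$ contribute $O(c_nn^{-5}\eps_{n,j})$ by \eqref{outside}. By Lemma~\ref{lem:one}, the window contributes
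\[
\frac1\alpha\int_{\mathcal D_n}\frac{c_k\,w^{1+1/\alpha}}{k+1}\dif\lambda_n(k,w)\sim\frac1\alpha\Big(\frac bn\Big)^{1+1/\alpha}\theta_{n,j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:K}
Let $\alpha>0$. If $J_0\ne\emptyset$, then $\dK(\bZ_n,\bZ)=\rho^n$ for all $n\ge1$. If $J_0=\emptyset$, then
\[
\dK(\bZ_n,\bZ)\sim\max_{j\in J_1}\,\sup_{t>0}\psi_{n,j}(t),
\]
with $\psi_{n,j}$ given by \eqref{psi}. If $J_0=\emptyset$ and \textup{(T)} holds, then
\[
\dK(\bZ_n,\bZ)\sim\frac b{\sqrt{2\pi n}}\,\max_{j\in J_1}\theta_{n,j}.
\]
\end{theorem}

\begin{proof}
The first case was treated in the proof of Theorem~\ref{th:uniform}. For the second, we may assume (D), since deleting a repeated coordinate affects neither side. In \eqref{argmin}, either $l=j$ or $\mathcal B_n$ occurs. Moreover, $\dK$ dominates the Kolmogorov distances between marginals. Hence
\[
0\le\dK(\bZ_n,\bZ)-\max_{1\le j\le d}\,\sup_t\psi_{n,j}(t)\le\Pb(\mathcal B_n).
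\]
The right-hand side is negligible, and by \eqref{psi} so is $\sup_t\psi_{n,j}$ when $b_j<b$. Point~3 of Lemma~\ref{lem:one} gives the first equivalent, and points~2 and~4 give the second.
\end{proof}

\begin{corollary}\label{cor:rate}
For every $\alpha>0$, and for $\mathrm d$ any of $\dW$, $\dS$, $\dK$ and $\dTV$,
\[
\lim_{n\to\infty}\mathrm d(\bZ_n,\bZ)^{1/n}=1-\frac1b.
\]
\end{corollary}

\begin{proof}
The upper bounds are in Theorem~\ref{th:uniform}. The lower bounds follow from Theorems~\ref{th:W} and~\ref{th:K}, point~3 of Lemma~\ref{lem:one}, \eqref{eps} and $\dK\le\dTV$.
\end{proof}

\begin{remark}
The extremal coefficient $\E[\max_jW^j]$ depends only on the law of $\bZ$. It is at most $b$, with equality when the reference norm is the supremum norm. That normalization, which is the one proposed in \cite{OSZ}, therefore has the best exponential rate among all bounded spectral vectors representing $\bZ$.
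\end{remark}

\subsection{Exact rate in total variation}

Recall the measures $Q_{j,s}$ and $\Delta_{j,s}$ of Section~\ref{sec:others}. For $j\in J_1$ and $0<t<n$, set $\tau_{n,j}(t)=t/G_j(n/t)$ and
\[
I_{n,j}=\int_0^n\big\|\rho^{-1}\psi_{n,j}(t)\,\Delta_{j,\tau_{n,j}(t)}-\psi_{n,j}'(t)\,Q_{j,\tau_{n,j}(t)}\big\|\dif t.
\]

\begin{theorem}\label{th:TV}
Let $\alpha>0$ and assume \textup{(D)}. Then
\begin{equation}\label{TV1}
\dTV(\bZ_n,\bZ)\sim|J_0|\,\rho^n+\frac12\sum_{j\in J_1}I_{n,j}.
\end{equation}
Assume also \textup{(T)}. Let $N$ be a standard normal variable and $s_n=n/(b-1)$. Then for $j\in J_1$,
\begin{equation}\label{TV2}
I_{n,j}\sim\theta_{n,j}\,\E\Big\|\frac1\rho\,\Delta_{j,s_n}+\frac{bN}{\sqrt n}\,Q_{j,s_n}\Big\|\asymp\theta_{n,j}\Big(\kappa_j(s_n)+\frac1{\sqrt n}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Neither side of \eqref{TV1} depends on $\alpha$, so we take $\alpha=1$.

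\medskip\noindent
1. \emph{Separation of the coordinates.} Let $\bZ_k^{[j]}$ be $\bZ_k$ with its $j$-th coordinate replaced by $Z_{k+1}^j$, and put
\[
\sigma_j=\sum_{k\ge n}\big(\law(\bZ_k)-\law(\bZ_k^{[j]})\big).
\]
By Theorem~\ref{th:uniform}, $\law(\bZ_n)-\law(\bZ)=\sum_{k\ge n}(\law(\bZ_k)-\law(\bZ_{k+1}))$, with convergence in norm. Suppose that $\mathcal B_k$ fails and that $Z_{k+1}^j\ne Z_k^j$. Then $M_k^j<W_{k+1}^j\le b<M_k^l$ for all $l\ne j$. So $\bZ_{k+1}=\bZ_k^{[j]}$, and both $\bZ_k$ and $\bZ_{k+1}$ lie in $\{\bz:\ z^j<\min_{l\ne j}z^l\}$. These $d$ sets are disjoint, whence
\begin{equation}\label{split}
2\dTV(\bZ_n,\bZ)=\sum_{j=1}^d\|\sigma_j\|+O\Big(\sum_{k\ge n}\Pb(\mathcal B_k)\Big).
\end{equation}
The error term is negligible. If $b_j<b$, so is $\|\sigma_j\|\le2\sum_{k\ge n}(1-1/b_j)^k$. If $j\in J_0$, the sequence $(Z_k^j)_{k\ge n}$ changes at most once, from $0$ to a positive value, and does so with probability $\rho^n$. The positive and negative contributions to $\sigma_j$ are then carried by $\{z^j=0\}$ and $\{z^j>0\}$, so $\|\sigma_j\|=2\rho^n$.

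Now fix $j\in J_1$ and drop it from the notation. We also write $\tau$ for $\tau_{n,j}$. Put $K_n=\int_0^n\psi_n(t)\kappa(\tau(t))\dif t$. By \eqref{compare} and point~3 of Lemma~\ref{lem:one},
\begin{equation}\label{small}
K_n=O(I_n),\qquad\eps_n/n=o(I_n).
\end{equation}
Negligible terms are thus $o(I_n)$, and \eqref{TV1} will follow from $\|\sigma\|\sim I_n$.

\medskip\noindent
2. \emph{Decomposition of $\sigma$.} On $\{z^j>0\}$ we use the coordinates $(t,\br)=(1/z^j,\bz^{-j}/z^j)$. We write $\approx$ for equality up to a signed measure of norm $O(\eps_n/n)$, and $\sum_k'$ for the sum over $n\le k\le n+n^{1/4}$. In the $k$-th term, let $\xi=M_k^j$, $X=W_{k+1}^j$ and $\Omega_k=\{w_n<\xi<X\}$.

The vectors $\bZ_k$ and $\bZ_k^{[j]}$ differ only on $\{\xi<X\}$, which has probability at most $\eps_k$. Given $\xi=w$ and $X$, the law of $\bZ_k$ is $\gamma_{k,w}\otimes(A_{k-1,w}\oplus H_w)$, by \eqref{cond}. Given $X=x$ and the event $\{\xi<x\}$, the law of $\bZ_k^{[j]}$ is $\gamma_{k,x}\otimes A_{k,x}$. After this conditioning, replacing $\{\xi<X\}$ by $\Omega_k$ costs at most $2G(w_n)^k$. So \eqref{outside} and Lemma~\ref{lem:poisson} give $\sigma\approx\sigma^{(1)}+\sigma^{(2)}$, where
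\begin{align*}
\sigma^{(1)}&=\sum\nolimits_k'\E\big[\ind_{\Omega_k}\,a(\xi)^{-1}\,\gamma_{k,\xi}\otimes\Delta_{k/m(\xi)}\big],\\
\sigma^{(2)}&=\sum\nolimits_k'\E\big[\ind_{\Omega_k}\big(\gamma_{k,\xi}\otimes Q_{k/m(\xi)}-\gamma_{k,X}\otimes Q_{k/m(X)}\big)\big].
\end{align*}

We shall replace the indices $k/m(\cdot)$ by $\tau(t)=n/m(n/t)$. The function $m$ is $1$-Lipschitz and $m(w)\ge w-1$. So there is $c>0$ such that, for $n$ large, $(k,w)\in\mathcal D_n$ and $|tw-n|\le cn$, we have $t<n$ and
\begin{equation}\label{tau}
\tau(t)\asymp\frac k{m(w)}\asymp n,\qquad\Big|\frac k{m(w)}-\tau(t)\Big|\le C\big(|tw-n|+n^{1/4}\big).
\end{equation}
Set $\tau(t)=n$ for $t\ge n$. By \eqref{Qlip} when $|tw-n|\le cn$, and trivially otherwise,
\begin{equation}\label{Qtau}
\|Q_{k/m(w)}-Q_{\tau(t)}\|\le C\,\frac{|tw-n|+n^{1/4}}n,\qquad(k,w)\in\mathcal D_n,\ t>0.
\end{equation}

\medskip\noindent
3. \emph{The measure $\sigma^{(1)}$.} The density of $\xi$ on $(0,\infty)$ is $kG(w)^{k-1}a(w)w^{-2}$, and $tw\,\gamma_{k,w}(t)=(k+1)\gamma_{k+1,w}(t)$. Therefore
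\[
\sigma^{(1)}(\mathrm dt,\mathrm d\br)=\Big(\int_{\mathcal D_n}\frac k{twG(w)}\,\gamma_{k+1,w}(t)\,\Delta_{k/m(w)}(\mathrm d\br)\dif\lambda_n(k,w)\Big)\dif t.
\]
By \eqref{chernoff}, the part where $t\notin\mathcal T_w$ has norm $O(n^{-3}\eps_n)$. On $\mathcal T_w$, the factor $k/(twG(w))$ tends uniformly to $1/\rho$, and \eqref{tau} and \eqref{Dlip} give
\[
\|\Delta_{k/m(w)}-\Delta_{\tau(t)}\|\le Cn^{-1/12}\big(\kappa(\tau(t))+n^{-1}\big).
\]
Using \eqref{chernoff} again, then point~2 of Lemma~\ref{lem:one} to pass from $\tilde\psi_n$ to $\psi_n$, we find
\begin{equation}\label{s1}
\big\|\sigma^{(1)}-\rho^{-1}\ind_{\{t<n\}}\psi_n(t)\dif t\,\Delta_{\tau(t)}(\mathrm d\br)\big\|=o(1)K_n+O(\eps_n/n).
\end{equation}

\medskip\noindent
4. \emph{The measure $\sigma^{(2)}$.} Here the two terms must be kept together, because they nearly cancel. For $(k,w)\in\mathcal D_n$ let
\[
\Xi_k(w)=\gamma_{k,w}(t)\dif t\,\big(Q_{k/m(w)}-Q_{\tau(t)}\big)(\mathrm d\br).
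\]
Let $w_n\le w<x\le b$. For $u\in[w,x]$, we have $\|Q_{k/m(u)}-Q_{k/m(w)}\|\le C(x-w)$ by \eqref{Qlip}. Also $\partial_u\gamma_{k,u}(t)=\gamma_{k,u}(t)(k+1-tu)/u$, and $tu$ has the law of $\Gamma_{k+1}$ under $\gamma_{k,u}$. With \eqref{Qtau}, this yields
\begin{align*}
\|\Xi_k(x)-\Xi_k(w)\|&\le\|Q_{k/m(x)}-Q_{k/m(w)}\|+\int_0^\infty|\gamma_{k,x}(t)-\gamma_{k,w}(t)|\,\|Q_{k/m(w)}-Q_{\tau(t)}\|\dif t\\
&\le C(x-w)+C(x-w)\,\E\Big[|k+1-\Gamma_{k+1}|\Big(\frac{|\Gamma_{k+1}-n|+n^{1/4}}n+x-w\Big)\Big]\\
&\le C(x-w)+C\sqrt n\,(x-w)^2.
\end{align*}
Subdividing $[w,x]$ removes the quadratic term. So $\Xi_k$ is Lipschitz, with a constant independent of $k$ and $n$. Moreover,
\[
\sum\nolimits_k'\E[\ind_{\Omega_k}(X-\xi)]\le\sum\nolimits_k'\int_{w_n}^b\bar F(w)G(w)^k\dif w\le\frac{b^2}n\lambda_n(\mathcal D_n)=O(\eps_n/n).
\]
Hence $\sigma^{(2)}\approx\mu(\mathrm dt)\,Q_{\tau(t)}(\mathrm d\br)$, where $\mu=\sum_k'\E[\ind_{\Omega_k}(\gamma_{k,\xi}-\gamma_{k,X})]$.

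By \eqref{outside}, $\mu\approx\law(1/Z_n^j)-\law(1/Z^j)$, and the latter measure has density $-\psi_n'$ on $(0,\infty)$. By \eqref{chernoff}, $|\mu|([n,\infty))=O(n^{-3}\eps_n)$. Thus
\begin{equation}\label{s2}
\sigma^{(2)}\approx-\ind_{\{t<n\}}\psi_n'(t)\dif t\,Q_{\tau(t)}(\mathrm d\br).
\end{equation}
From \eqref{s1} and \eqref{s2}, $\|\sigma\|=I_n+o(1)K_n+O(\eps_n/n)$. By \eqref{small}, $\|\sigma\|\sim I_n$, and \eqref{TV1} follows from \eqref{split}.

\medskip\noindent
5. \emph{Simplification under \textup{(T)}.} In $I_n$, replace $\psi_n$ by $\tilde\psi_n$ and substitute $t=(n+y\sqrt n)/b$. Since $\sqrt n(b-w_n)\to0$, all the sets $\mathcal T_w$ lie in $\{|y|\le2n^{1/6}\}$ for $n$ large. Lemma~\ref{lem:one} and \eqref{chernoff} give
\[
\frac{I_n}{\theta_n}=\int_{|y|\le2n^{1/6}}\Big\|\frac{\chi_n(y)}\rho\,\Delta_{\tau(t)}-\frac{b\,\chi_n'(y)}{\sqrt n}\,Q_{\tau(t)}\Big\|\dif y+O(n^{-3}).
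\]
On this domain $\tau(t)=s_n+O(n^{2/3})$, by \eqref{tau} with $(k,w)=(n,b)$. We replace $\tau(t)$ by $s_n$, using \eqref{Qlip} and \eqref{Dlip}. We then replace $\chi_n(y)$ and $-\chi_n'(y)$ by $\varphi(y)$ and $y\varphi(y)$, using point~4 of Lemma~\ref{lem:one}, and extend the integral to $\R$. Each operation costs $o(\kappa(s_n)+n^{-1/2})$. The result is the expectation in \eqref{TV2}, which is of order $\kappa(s_n)+n^{-1/2}$ by \eqref{compare}.
\end{proof}

For many models the term in $\Delta$ disappears.

\begin{corollary}\label{cor:smooth}
Assume \textup{(D)}, \textup{(T)} and $J_0=\emptyset$. Suppose that, for each $j\in J_1$, every coordinate $V^l$ of the associated vector $\bV$ is unbounded and satisfies $\Pb(V^l>y)^2=o(\Pb(V^l>2y))$ as $y\to\infty$. Then
\[
\dTV(\bZ_n,\bZ)\sim\frac b{\sqrt{2\pi n}}\sum_{j\in J_1}\theta_{n,j}.
\]
\end{corollary}

\begin{proof}
We have $L_l(y)\ge\E(V^l/y-1)_+\ge\Pb(V^l>2y)>0$. So for each $\eta>0$ there is $y_0$ such that $\Pb(V^l>y)\le\eta L_l(y)^{1/2}$ for $y\ge y_0$. Since $sL_l(R^l)$ is standard exponential,
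\[
\Pb(V^l>R^l)\le e^{-sL_l(y_0)}+\eta s^{-1/2}.
\]
By \eqref{kappa}, $\kappa_j(s)=o(s^{-1/2})$. Apply Theorem~\ref{th:TV} with $\E|N|=\sqrt{2/\pi}$.
\end{proof}

\subsection{Examples}

The reference norm is the $\ell^1$-norm in all three examples. Suppose first that $j\in J_1$ and $\bar F_j(b-\delta)\sim A\delta^\beta$ as $\delta\downarrow0$, with $A,\beta>0$. Since $\log(\rho/G_j(b-\delta))\sim\delta\,a_j(b)/(b(b-1))$, the Abelian theorem for Laplace transforms gives
\begin{equation}\label{abel}
\eps_{n,j}\sim A\,\Gamma(\beta+1)\Big(\frac{b(b-1)}{a_j(b)\,n}\Big)^\beta\rho^n.
\end{equation}

\begin{example}
Let $\nu$ be uniform on the simplex. Then $b=d$, $a_j(b)=1$, $\bar F_j(d-\delta)=(\delta/d)^{d-1}$ and $\Pb(V^l>y)=(1+y)^{-2}$. Theorem~\ref{th:K}, Corollary~\ref{cor:smooth} and \eqref{abel} give
\[
\dK(\bZ_n,\bZ)\sim\frac{d!\,(d-1)^d}{\sqrt{2\pi}\;n^{d-1/2}}\Big(1-\frac1d\Big)^n,\qquad\dTV(\bZ_n,\bZ)\sim d\cdot\dK(\bZ_n,\bZ).
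\]
\end{example}

\begin{example}
For a non-degenerate H\"usler--Reiss law, $\log\bV$ is a non-degenerate Gaussian vector for each $j$. Since $\sum_iW^i=d$, for small $\delta$ we have
\[
\bar F_j(d-\delta)\ge\frac1d\,\Pb\Big(\sum_lV^l<\frac\delta d\Big)\ge e^{-C\log^2\delta}.
\]
So $b_j=d$ for all $j$ and (T) holds. Also $a_j(d)=1$, because $\bV\neq\bm0$ a.s. Log-normal tails satisfy the assumption of Corollary~\ref{cor:smooth}, whence
\[
\dTV(\bZ_n,\bZ)\sim\frac{d(d-1)}{\sqrt{2\pi n}}\sum_{j=1}^d\eps_{n,j}.
\]
\end{example}

\begin{example}
The term in $\Delta$ can dominate. Let $\beta>0$ and $\bW=(1+\zeta,1-\zeta)$, where $\zeta$ has density proportional to $(1/4-x^2)^{\beta-1}$ on $(-1/2,1/2)$. Then $b=3/2$, (T) holds, and $\theta_{n,j}\asymp n^{-\beta}3^{-n}$ by \eqref{abel}.

Here $V\le3$, and as $x\downarrow0$ we have $\Pb(V>3-x)\asymp x^\beta$ and $L(3-x)\asymp x^{\beta+1}$. Thus $\Pb(V>y)\le CL(y)^{\beta/(\beta+1)}$ for all $y>0$, and \eqref{kappa} gives $\kappa(s)\le Cs^{-\beta/(\beta+1)}$. The choice $y=3-s^{-1/(\beta+1)}$ in \eqref{kappa} gives a matching lower bound. Therefore
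\[
\dW(\bZ_n,\bZ)\asymp\frac{3^{-n}}{n^{\beta+1+1/\alpha}},\qquad
\dK(\bZ_n,\bZ)\asymp\frac{3^{-n}}{n^{\beta+1/2}},\qquad
\dTV(\bZ_n,\bZ)\asymp\frac{3^{-n}}{n^{\beta+\min(1/2,\,\beta/(\beta+1))}}.
\]
In particular, for every $q\in[0,1/2)$ there is a bivariate angular measure with a density for which $\dTV/\dK\asymp n^q$.
\end{example}

\end{document}
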